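# The Price of Discontinuity: Class Stability of Interpolating Heaviside Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The class stability of a classifier is the expected distance from an input to its decision boundary. For a Lipschitz score it is bounded below by the normalized co-stability, but for Heaviside networks that bound is zero. We determine what takes its place. For deep Heaviside networks that interpolate random labels by gradient descent on the square loss, we compute the class stability up to logarithmic factors, for all polynomial scalings of sample size and width in the overparameterized regime. It is an explicit function of the co-stability divided by the norm of the output weights. As the width $w$ grows, it passes through up to four phases: it decreases, grows like $\sqrt w$, grows like $w^{2^{L-1}}$ for $L$ hidden layers, and saturates. In dimension $d$, saturation takes $d^{1-2^{-L}}$ times the width at which the score reaches its infinite-width limit.

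## 1 Introduction

The law of robustness of Bubeck and Sellke (2021) says that fitting noisy data with a small Lipschitz constant takes many parameters. Von Berg et al. (2026) carried it over to classifiers $f=\operatorname{sgn}\circ g$. They use the *class stability* $S(f)$, which is the mean input margin, and the *co-stability* $S^*(g)=\mathbb E|g|$. The two are linked by
$$S(f)\ge S^*(g)/\operatorname{Lip}(g).\tag{1}$$

A Heaviside network has $\operatorname{Lip}(g)=\infty$, so (1) says nothing about it. Von Berg et al. nevertheless observe that the measured class stability of such networks grows with width. They also leave open whether overparameterization is sufficient for discontinuous classifiers. This suggests a question:

> When the score has jumps, does co-stability still control class stability, and what dependence on the width results?

We answer it for pure label noise, the basic setting of the law of robustness. The trained score is a smooth function plus a rough remainder. Extra width shrinks the remainder, but it also places more jumps within reach of a small perturbation. We find the balance between these effects.

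**Paper Roadmap.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the main theorem, and Section 5 derives its consequences for overparameterization. Section 6 discusses limitations. The appendices contain the full proofs.

**Contributions.**

1) We prove matching upper and lower bounds on the class stability of interpolating Heaviside networks with any fixed number $L\ge2$ of hidden layers (Theorem 4).

2) We obtain a two-sided, nonlinear replacement for (1) for these networks (Corollary 6).

3) We show that stability can fall polynomially with width before it rises (Corollary 7). We also identify the widths and initialization scales at which it saturates (Corollary 9).

## 2 Related Work

**Laws of robustness.** Bubeck and Sellke (2021), von Berg et al. (2026) and Shmalo (2026) give necessary conditions for robust interpolation. The closest work on sufficiency is Bombari et al. (2023), who analyze random-feature and neural tangent interpolants through the input gradient at a test point. For a Heaviside network that gradient vanishes almost everywhere.

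**Margins of random networks.** Untrained networks with regular activations have adversarial examples at relative distance about $d^{-1/2}$ (Daniely and Schacham, 2020; Bartlett et al., 2021; Montanari and Wu, 2022). De Palma et al. (2021) give lower bounds at infinite width. Our networks are trained and have finite width, and their margins can be polynomially smaller.

**Geometry of threshold layers.** The expansion of small distances by a random threshold layer goes back to Amari (1974). Di Lillo et al. (2025) show that untrained infinite-width Heaviside networks have fractal level sets. Our first-layer estimates adapt arguments on random hyperplane tessellations (Plan and Vershynin, 2014). In particular, the idea of steering the hyperplanes nearest to a point is taken from Dirksen et al. (2022).

**Kernel interpolation.** The quantity $v$ below is the multiple-descent variance of kernel interpolation (Liang et al., 2020; Ghorbani et al., 2021; Zhang et al., 2024), restricted to odd degrees. Appendix B follows the methods of that literature and of Montanari and Zhong (2022). Those works describe the score in mean square, whereas a margin depends on its extremes over a ball.

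## 3 Preliminaries and Notation

Let $\mu$ be the uniform measure on the unit sphere $\mathbb S\subset\mathbb R^d$, and set $\operatorname{sgn}(0)=1$.

**Definition 1 (Class stability and co-stability; von Berg et al., 2026).** For $g:\mathbb S\to\mathbb R$ and $f=\operatorname{sgn}\circ g$, let
$$h_f(x)=\inf\{\|x-z\|:z\in\mathbb S,\ f(z)\ne f(x)\},\qquad S(f)=\int h_f\,d\mu,\qquad S^*(g)=\int|g|\,d\mu .$$

We use the centered Heaviside activation $\operatorname{sgn}$.

**Definition 2 (Interpolating Heaviside network).** Let $W_1\in\mathbb R^{w\times d}$, $W_2,\dots,W_L\in\mathbb R^{w\times w}$ and $a_0\in\mathbb R^w$ have independent standard Gaussian entries. Put
$$\phi_0(z)=z,\qquad \phi_\ell(z)=w^{-1/2}\operatorname{sgn}\big(W_\ell\phi_{\ell-1}(z)\big).$$
Given data $(x_i,y_i)_{i\le n}$, let $\Phi$ have rows $\phi_L(x_i)$, let $K=\Phi\Phi^\top$, and let $\Pi$ be the orthogonal projection onto $\ker\Phi$. At initialization scale $\tau\ge0$, the trained network is
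$$a=\Phi^\top K^{-1}y+\tau\Pi a_0,\qquad g(z)=\langle a,\phi_L(z)\rangle,\qquad f=\operatorname{sgn}\circ g .$$

**Remark 3.** This is the limit of gradient descent on the square loss, with a small step size and initial output weights $\tau a_0$. The hidden weights do not move, because their gradient is almost surely zero. For $\tau=0$ it is the minimum-norm interpolant. Lemma 10 shows that $K$ is invertible outside a negligible event.

Constants $c,C>0$ depend only on the fixed numbers $L$ and $\eta$ below, and $d$ is large. We write $A\lesssim B$ for $A\le B\log^Cd$, and $A\approx B$ if this holds in both directions. A quantity is *negligible* if it decays faster than every power of $d$, uniformly in the other parameters. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

## 4 A Law of Stability for Heaviside Networks

Fix $L\ge2$ and $\eta\in(0,1)$, and put $q=2^{L-1}$. We make two assumptions.

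- **(H1)** The inputs $x_i\sim\mu$, the uniform labels $y_i\in\{-1,1\}$ and the initial weights are independent.
- **(H2)** $n\ge d^\eta$, $\;n\log^3d\le w\le d^{1/\eta}$, and $0\le\tau\le1$.

Define
$$\sigma^2=\tau^2+\frac nw,\qquad v=\max_{k\ge1\text{ odd}}\min\Big\{\frac n{d^k},\frac{d^k}n\Big\},\qquad s^2=\sigma^2+v .$$
Here $\sqrt v$ is the size of the smooth part of the score, and $\sigma$ is the size of the rough part. Finally, let
$$\rho(\Lambda)=\max\Big\{\Big(\frac\Lambda d\Big)^{q},\ \sqrt{\frac wd}\,\Big(\frac\Lambda w\Big)^{\frac{3q}{2q+2}}\Big\}.$$

**Theorem 4 (Class stability of the interpolant).** *Under (H1) and (H2), w.o.p. $\|a\|\approx\sigma\sqrt w$, $\;S^*(g)\approx s$, and*
$$S(f)\approx\min\big\{d^{-1/2},\ \rho(s^2/\sigma^2)\big\}.\tag{2}$$

*Proof sketch.* For a radius $r$, put
$$\kappa=\min\{d,(wr\sqrt d)^{2/3}\},\qquad \varepsilon=r\sqrt{d/\kappa},\qquad\theta=\varepsilon^{1/q}.\tag{3}$$
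A ball of radius $r$ contains about $e^{\kappa}$ well-separated activation patterns. They differ in a fraction $\varepsilon$ of the first layer. Each further layer takes the square root of this fraction, so they differ in a fraction $\theta$ of the last layer.

The rough part of the score therefore oscillates by $\sigma\sqrt{\kappa\theta}$ on the ball, and the smooth part by at most $sr\sqrt d$. The label changes when the oscillation reaches $s$, and $r=\rho(\Lambda)$ solves $\kappa\theta=\Lambda$.

The difficulty is that $a$ depends on every hidden layer. To bound the oscillation from above, we control the finite-width error of the kernel uniformly on the ball. To bound it from below, we use a direction of $W_L$ that training never sees. The proof is completed in Appendix F. ∎

**Remark 5.** The ceiling $d^{-1/2}$ comes from isoperimetry, and it is the order of the class stability of a hemisphere. The loss below this ceiling comes from the jumps.

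The ratio $s/\sigma$ can be read off the trained network. This gives a replacement for (1) in which neither $n$ nor $\tau$ appears.

**Corollary 6 (Co-stability determines class stability).** *Under (H1) and (H2), w.o.p.*
$$S(f)\approx\min\Big\{d^{-1/2},\ \rho\Big(\frac{w\,S^*(g)^2}{\|a\|^2}\Big)\Big\}.$$

## 5 The Effect of Overparameterization

Let $w_0=n/v\ge d$. Thus $w_0=d$ for $n\le d$, $\;w_0=n^2/d$ for $d\le n\le d^2$, and $w_0=d^3$ for $d^2\le n\le d^3$.

**Corollary 7 (Four phases).** *Assume (H1), (H2), $\tau=0$ and $w_0\le d^{q+1}$. The last condition always holds when $n\le d^3$. Put $w_1=d\,w_0^{q/(q+1)}$ and $w_2=d^{1-1/(2q)}w_0$. Then w.o.p.*
$$S(f)\approx\begin{cases}d^{-1/2}\,w^{-\frac{2q-1}{2q+2}},&w\le w_0,\\[3pt] \sqrt{w/d}\;w_0^{-\frac{3q}{2q+2}},&w_0\le w\le w_1,\\[3pt] \big(w/(d\,w_0)\big)^{q},&w_1\le w\le w_2,\\[3pt] d^{-1/2},&w\ge w_2.\end{cases}$$

The decreasing phase covers a polynomial range of widths whenever $\log_dn$ stays away from the odd integers.

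**Example 8.** Take $L=2$ and $n\approx\sqrt d$. On a log-log scale, stability is piecewise linear through the following points and constant afterwards.

| $w$ | $d^{1/2}$ | $d$ | $d^{5/3}$ | $d^{7/4}$ |
|---|---|---|---|---|
| $S(f)$ | $d^{-3/4}$ | $d^{-1}$ | $d^{-2/3}$ | $d^{-1/2}$ |

**Corollary 9 (The price of saturation).** *Under (H1) and (H2), $S(f)\approx d^{-1/2}$ holds w.o.p. if and only if*
$$w\gtrsim\frac nv\,d^{1-2^{-L}}\qquad\text{and}\qquad\tau^2\lesssim v\,d^{-1+2^{-L}}.$$
*For $\tau=1$, w.o.p. $S(f)\approx\max\{d^{-q},\,d^{-1/2}w^{-(2q-1)/(2q+2)}\}$, which is nonincreasing in $w$.*

The finite-class law of von Berg et al. permits stability $d^{-1/2}$ with about $n$ parameters. The Heaviside interpolant needs $w\gtrsim nd^{1-2^{-L}}$ trained parameters to reach that level.

For $\tau=0$, the score is close to its kernel limit in relative $L^2$ error once $w$ exceeds $w_0$ by a large enough logarithmic factor (Lemma 11). Between $w_0$ and $w_2$, the network therefore agrees with its limit in mean square while its stability is still below the ceiling.

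## 6 Discussion and Future Work

**Empirical directions.** Growth followed by saturation agrees qualitatively with the experiments of von Berg et al. Our theorem is not a model of those experiments, which use real data and a different training procedure. Its logarithmic factors also depend on $L$. Our adversarial points are selected among exponentially many candidates, so it would be useful to know whether practical attacks find them. An attack that misses them overestimates $S(f)$.

**Theoretical directions.** The proof does not cover a single hidden layer, labels that carry signal, or hidden weights trained by surrogate gradients. The last case seems the most interesting, since such training might remove the factor $d^{1-2^{-L}}$.

## References

- S. Amari (1974). A method of statistical neurodynamics. *Kybernetik* 14.
- P. Bartlett, S. Bubeck, Y. Cherapanamjeri (2021). Adversarial examples in multi-layer random ReLU networks. arXiv:2106.12611.
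- W. Beckner (1992). Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *PNAS* 89.
- J. von Berg, A. Fono, M. Datres, S. Maskey, G. Kutyniok (2026). The price of robustness: Stable classifiers need overparameterization. arXiv:2603.02806.
- S. Bombari, S. Kiyani, M. Mondelli (2023). Beyond the universal law of robustness: Sharper laws for random features and neural tangent kernels. arXiv:2302.01629.
- S. Bubeck, M. Sellke (2021). A universal law of robustness via isoperimetry. *NeurIPS*.
- W.-K. Chen, N. Dafnis, G. Paouris (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. arXiv:1306.2410.
- A. Daniely, H. Schacham (2020). Most ReLU networks suffer from $\ell^2$ adversarial perturbations. arXiv:2010.14927.
- G. De Palma, B. Kiani, S. Lloyd (2021). Adversarial robustness guarantees for random deep neural networks. arXiv:2004.05923.
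- S. Di Lillo, D. Marinucci, M. Salvi, S. Vigogna (2025). Fractal and regular geometry of deep neural networks. arXiv:2504.06250.
- S. Dirksen, S. Mendelson, A. Stollenwerk (2022). Sharp estimates on random hyperplane tessellations. arXiv:2201.05204.
- B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49.
- T. Liang, A. Rakhlin, X. Zhai (2020). On the multiple descent of minimum-norm interpolants and restricted lower isometry of kernels. *COLT*.
- A. Montanari, Y. Wu (2022). Adversarial examples in random neural networks with general activations. arXiv:2203.17209.
- A. Montanari, Y. Zhong (2022). The interpolation phase transition in neural networks. *Ann. Statist.* 50.
- Y. Plan, R. Vershynin (2014). Dimension reduction by random hyperplane tessellations. *Discrete Comput. Geom.* 51.
- Y. Shmalo (2026). A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778.
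- M. Talagrand (2021). *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer.
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- R. Vershynin (2012). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- H. Zhang, W. Lu, Q. Lin (2024). The phase diagram of kernel interpolation in large dimensions. Preprint.

## A Conventions and Standard Tools

Throughout, $x\sim\mu$ is independent of everything else. Let $\Phi_\ell$ have rows $\phi_\ell(x_i)$, and write $X=\Phi_0$, $K_\ell=\Phi_\ell\Phi_\ell^\top$ and $\mathbf k_\ell(z)=\Phi_\ell\phi_\ell(z)$. Then
$$g(z)=\langle y,K^{-1}\mathbf k_L(z)\rangle+\tau\langle a_0,\Pi\phi_L(z)\rangle.\tag{4}$$
Scalar functions act entrywise on vectors and matrices. The letter $\omega$ denotes a vector of independent uniform signs.

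If a statement about the network and $x$ holds w.o.p., then by Markov's inequality the set of exceptional $x$ w.o.p. has negligible measure. For functions bounded by a power of $d$, a pointwise bound of polynomial size therefore also holds in $L^2(\mu)$. We call this *integrating out $x$*.

Besides scalar Chernoff and Hoeffding bounds, we use the following results.

**(T1)** (Tropp, 2012.) Let $A_j$ be independent positive semidefinite $m\times m$ matrices with $\|A_j\|\le R$ and $\sum\mathbb EA_j=MI$. For $0<\gamma\le1$ and $t\ge M$,
$$\mathbb P\big(\|\textstyle\sum A_j-MI\|>\gamma M\big)\le2me^{-\gamma^2M/(3R)},\qquad \mathbb P\big(\|\sum A_j\|\ge t\big)\le m(eM/t)^{t/R}.$$

**(T2)** (Vershynin, 2012.) For $m\le m'$, the singular values of a standard Gaussian $m\times m'$ matrix lie within $\sqrt m+t$ of $\sqrt{m'}$, with probability at least $1-2e^{-t^2/2}$.

**(T3)** (Beckner, 1992.) A spherical harmonic $Y$ of degree $k$ satisfies $\|Y\|_{L^t}\le(t-1)^{k/2}\|Y\|_{L^2}$ for $t\ge2$. Minkowski's inequality extends this to vectors of such harmonics. Taking $t=\log^2d$ gives $\|Y(x)\|\lesssim\|Y\|_{L^2}$ w.o.p. for bounded $k$.

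**(T4)** (Chen et al., 2015, Theorem 1.) If $Z\sim N(0,G)$, where $G\preceq\beta I$ has unit diagonal, then $\mathbb E\prod f_i(Z_i)\le\prod\|f_i(Z_i)\|_{L^\beta}$ for $f_i\ge0$. In particular, $\mathbb Ee^{\langle t,\operatorname{sgn}Z\rangle}\le e^{\beta\|t\|^2/2}$.

**(T5)** (Talagrand's inequality; see Vershynin, 2018.) If $H$ is convex and $M$-Lipschitz, then $\mathbb P(|H(\omega)-\mathbb EH(\omega)|>tM)\le Ce^{-ct^2}$.

**(T6)** (Sudakov minoration for signs; Talagrand, 2021, Section 6.4.) If $c_1,\dots,c_m$ have pairwise Euclidean distances at least $\alpha$ and $\|c_i\|_\infty\le\beta$, then $\mathbb E\max_i\langle\omega,c_i\rangle\ge c\min\{\alpha\sqrt{\log m},\alpha^2/\beta\}$.

## B The Smooth Part of the Score

Let $F(t)=\frac2\pi\arcsin t$. For unit vectors $z,z'$ and a standard Gaussian vector $u$, we have $\mathbb E\operatorname{sgn}\langle u,z\rangle\operatorname{sgn}\langle u,z'\rangle=F(\langle z,z'\rangle)$. On $[-\frac12,\frac12]$, $|F'|\le1$ and $|F''|\le1$.

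Let $F_\ell$ be the $\ell$-fold composition of $F$. For $\ell\ge1$ it is odd, and its odd Taylor coefficients are positive and sum to one. Fix an odd $D\ge12/\eta^2$. Let $P_\ell$ be the Taylor polynomial of $F_\ell$ of degree $D$, and put $\nu_\ell=1-P_\ell(1)>0$. Define
$$\bar K=P_L(XX^\top)+\nu_LI,\qquad\bar{\mathbf k}(z)=P_L(Xz),$$
$$\bar g(z)=\langle y,\bar K^{-1}\bar{\mathbf k}(z)\rangle,\qquad\tilde g(z)=\langle y,K^{-1}\bar{\mathbf k}(z)\rangle .$$
Thus $\bar g$ is the infinite-width interpolant with its high degrees truncated.

Let $Y_k(z)\in\mathbb R^{N_k}$ list an orthonormal basis of the spherical harmonics of degree $k\le D$, so that $cd^k\le N_k\le Cd^k$. The normalized Gegenbauer polynomial $Q_k$ satisfies $Q_k(\langle z,z'\rangle)=\langle Y_k(z),Y_k(z')\rangle/N_k$ and $Q_k(1)=1$. Its coefficients converge to those of $t^k$ as $d\to\infty$. Hence
$$P_L=\sum_{k\le D\text{ odd}}\alpha_kQ_k,\qquad c\le\alpha_k\le1,$$
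and every $P_\ell$ has an expansion of this form. Put $\mathbf Q_k=Q_k(XX^\top)$, $\;\beta_k=1+n/N_k$ and $\gamma=\sqrt{n/w}\,\log d=o(1)$.

**Lemma 10.** *Let $G_\ell$ be the Gram matrix of $\phi_\ell$ at the training inputs and at $n$ further independent uniform points, one of which is $x$. The following hold w.o.p.*

*(a) The off-diagonal entries of $G_0$ are at most $d^{-1/2}\log d$ in modulus. All entries of $G_\ell-F_\ell(G_0)$ are $\lesssim w^{-1/2}$ in modulus.*

*(b) $G_\ell\succeq cI$ for $1\le\ell\le L$, and $(1-C\gamma)\bar K\preceq K\preceq(1+C\gamma)\bar K$.*

*(c) $\|\mathbf Q_k\|\lesssim\beta_k$ for $k\le D$, and $\|K_\ell\|\lesssim1+n/d$ for $0\le\ell\le L$.*

*Proof.* (a) The first claim is concentration on the sphere. Given the earlier layers, $G_\ell$ is an average of $w$ independent matrices $b_jb_j^\top$, where $b_j\in\{\pm1\}^{2n}$ and $\mathbb Eb_jb_j^\top=F(G_{\ell-1})$. Hoeffding's inequality and $|F'|\le1$ give the second claim by induction. In particular, all off-diagonal entries of $G_\ell$ and $F_\ell(G_0)$ are at most $d^{-\eta/3}$ in modulus.

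(b) Let $A$ be a correlation matrix of size $2n$ with off-diagonal entries this small. Its entrywise powers of order above $D$ are within $w^{-3}$ of $I$ in operator norm. Hence
$$\|F_\ell(A)-P_\ell(A)-\nu_\ell I\|\le w^{-3},\tag{5}$$
and $F_\ell(A)\succeq cI$ by the Schur product theorem.

Write $A\sim B$ if $(1-C\gamma)B\preceq A\preceq(1+C\gamma)B$. The Schur product theorem shows that $\sim$ is preserved by entrywise powers of order at most $D$, with a larger $C$. By (5), $A\sim B$ therefore implies $F(A)\sim F(B)$ for two such correlation matrices.

The vectors $F(G_{\ell-1})^{-1/2}b_j$ are isotropic and have squared norm at most $Cn$. So (T1) gives $G_\ell\sim F(G_{\ell-1})$ w.o.p. By induction, $G_\ell\sim F_\ell(G_0)\sim P_\ell(G_0)+\nu_\ell I$, which proves (b).

(c) Apply (T1) to $\sum_iY_k(x_i)Y_k(x_i)^\top/N_k$, with $R=1$, $M=n/N_k$ and $t=\beta_k\log^2d$. This matrix has the same norm as $\mathbf Q_k$. The second claim follows from $K_0=\mathbf Q_1$ and $K_\ell\sim P_\ell(XX^\top)+\nu_\ell I$. ∎

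**Lemma 11.** *The following hold w.o.p.*

*(a) $|g(x)-\bar g(x)|+|\tilde g(x)-\bar g(x)|\lesssim\sigma$.*

*(b) $|\bar g(x)|\lesssim\sqrt v$.*

*(c) $\|\bar g\|_{L^2}\gtrsim\sqrt v$.*

*Proof.* (a) Write $\bar{\mathbf k}=\bar{\mathbf k}(x)$. Since $P_L$ is a positive semidefinite kernel, $\bar{\mathbf k}^\top\bar K^{-1}\bar{\mathbf k}\le P_L(1)\le1$. By Lemma 10(b),
$$\|(K^{-1}-\bar K^{-1})\bar{\mathbf k}\|\le\|K^{-1}\bar K^{1/2}\|\;\|I-\bar K^{-1/2}K\bar K^{-1/2}\|\;\|\bar K^{-1/2}\bar{\mathbf k}\|\le C\gamma .$$
By Lemma 10(a,b), $\|K^{-1}(\mathbf k_L(x)-\bar{\mathbf k})\|\lesssim\sqrt{n/w}$. Now use (4) and the subgaussian tails of $y$ and $a_0$.

(b) By Hoeffding's inequality it suffices to show $\|\bar K^{-1}\bar{\mathbf k}\|\lesssim\sqrt v$. Call an odd degree $k\le D$ *low* if $d^k\le n/\log^2d$, and *high* otherwise. Let $Y(z)\in\mathbb R^m$ collect the harmonics of low degree. Then $\|Y(z)\|^2=m\le Cn\min\{v,\log^{-2}d\}$. For high degrees, $n/N_k\lesssim v\le1$.

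Let $\mathbf Y$ have rows $Y(x_i)$. Separating low and high degrees gives
$$\bar K=\mathbf Y\Gamma\mathbf Y^\top+H,\qquad\bar{\mathbf k}=\mathbf Y\Gamma Y(x)+\mathbf h,$$
where $\Gamma$ is positive diagonal, $H\succeq\nu_LI$, and $\|H\|\lesssim1$ by Lemma 10(c). By (T3), $|Q_k(\langle x_i,x\rangle)|\lesssim N_k^{-1/2}$, so $\|\bar K^{-1}\mathbf h\|\lesssim\sqrt v$.

If there are low degrees, (T1) gives $\frac n2I\preceq\mathbf Y^\top\mathbf Y\preceq2nI$. The matrix
$$\bar K^{-1}\mathbf Y\Gamma=H^{-1}\mathbf Y(\Gamma^{-1}+\mathbf Y^\top H^{-1}\mathbf Y)^{-1}$$
thus has norm $\lesssim n^{-1/2}$. The low degrees therefore contribute $\lesssim\sqrt{m/n}\lesssim\sqrt v$.

(c) Let $k$ attain the maximum defining $v$. Then $k\le D$ and $n\ge d^{k-1}$. Put $m=\min\{n,N_k\}$. By orthogonality of the harmonics,
$$\|\bar g\|_{L^2}^2\ge y^\top My,\qquad M=\frac{\alpha_k^2}{N_k}\bar K^{-1}\mathbf Q_k\bar K^{-1}.$$
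The matrix $\mathbf Q_k$ has trace $n$, rank at most $m$ and norm $\lesssim\beta_k$. Its eigenvalues below $\beta_k/4$ sum to at most $n/2$. Hence $\gtrsim m$ of its eigenvalues are at least $\beta_k/4$.

Intersect the span of the corresponding eigenvectors with $\ker\mathbf Q_j$ for all odd $j<k$. This removes at most $Cd^{k-2}\le Cm/d$ dimensions, and leaves a space $E$ of dimension $\gtrsim m$. For $u\in E$,
$$\|\bar Ku\|\lesssim\beta_k\|u\|,\qquad u^\top\mathbf Q_ku\ge\beta_k\|u\|^2/4 .$$
Testing $M$ on $\bar KE$ shows that it has $\gtrsim m$ eigenvalues that are $\gtrsim1/(N_k\beta_k)=1/(n+N_k)$.

By (T5), the projection of $y$ onto their eigenvectors w.o.p. has squared norm $\gtrsim m$. Hence $y^\top My\gtrsim m/(n+N_k)\gtrsim v$. ∎

## C The Output Weights and the Co-stability

Put $\lambda=\log^5d$, and call an index $j$ *heavy* if $|a_j|\ge\sigma/\lambda$.

**Lemma 12.** *W.o.p., $\|a\|_\infty\le\sigma\log d$ and $\|a\|^2\ge w\sigma^2/\log^2d$. Consequently, at least $2w/\lambda$ indices are heavy.*

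*Proof.* The columns of $\Phi$ have norm $\sqrt{n/w}$, and $K\succeq cI$. Given $\Phi$, each $a_j$ is therefore subgaussian with variance proxy $C\sigma^2$. This gives the first bound.

Similarly, $y^\top Ky=\|\Phi^\top y\|^2\le n\log^2d$ w.o.p. By Cauchy–Schwarz,
$$\|a\|^2=y^\top K^{-1}y+\tau^2\|\Pi a_0\|^2\ge\frac{n^2}{y^\top Ky}+\frac{\tau^2w}2$$
w.o.p., which gives the second bound. The indices that are not heavy contribute at most $w\sigma^2/\lambda^2$ to $\|a\|^2$, so the count follows. ∎

The next proof, and that of Proposition 17, use randomness that survives training. Write $\psi=\phi_{L-1}$. The vector $a$ depends on $W_L$ only through the vectors $W_L\psi(x_i)$. Since $L\ge2$, Lemma 10(b) applies to $G_{L-1}$. So each of its $2n$ feature vectors is at distance at least $c$ from the span of the others.

**Proposition 13.** *W.o.p., $|g|\lesssim s$ outside a set of negligible measure, and $|g|\gtrsim s$ on a set of measure $\gtrsim1$. In particular, $S^*(g)\approx s$.*

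*Proof.* The upper bound follows from Lemma 11(a,b). Also, w.o.p. $g$, $\bar g$ and $\tilde g$ are bounded everywhere by a power of $d$, because $K,\bar K\succeq cI$. It therefore suffices to show $\|g\|_{L^2}\gtrsim s$. Lemma 11(a,c), with $x$ integrated out, gives $\sqrt v\lesssim\|g\|_{L^2}+\sigma$. So it remains to prove $\|g\|_{L^2}\gtrsim\sigma$.

Take $m=\lceil\log^2d\rceil$ independent uniform points $z_1,\dots,z_m$. Apply Gram–Schmidt to the training features followed by $\psi(z_1),\dots,\psi(z_m)$, and let $e_t$ be the unit vector produced by $\psi(z_t)$. Then $\psi(z_t)$ is a positive multiple of $e_t+\chi_t$, where $\chi_t$ lies in the span of the earlier features and $\|\chi_t\|\le C$. Thus
$$g(z_t)=w^{-1/2}\sum_ja_j\operatorname{sgn}\big((W_Le_t)_j+(W_L\chi_t)_j\big).$$

Reveal first all variables other than $W_L$, together with the vectors $W_L\psi(x_i)$. Then reveal $W_Le_1,\dots,W_Le_m$ in turn. Before step $t$, both $a$ and $W_L\chi_t$ are known, while $W_Le_t$ is standard Gaussian.

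Let $b=C'\sqrt{\log\lambda}$ with $C'$ large. By Chernoff's bound, w.o.p. at most $w/\lambda$ coordinates of $W_L\chi_t$ exceed $b$ in modulus. On this event and that of Lemma 12, at least $w/\lambda$ summands are heavy and take each sign with probability $\gtrsim1$. The conditional variance of $g(z_t)$ is then at least $4\sigma_1^2$, for a deterministic $\sigma_1\gtrsim\sigma$.

Each summand is at most $\sigma w^{-1/2}\log d=o(\sigma_1)$ in modulus. By the Berry–Esseen theorem, $|g(z_t)|<\sigma_1$ has conditional probability at most $1/2$. Consequently,
$$\mathbb E\big(1-\mu\{|g|\ge\sigma_1\}\big)^m\le2^{-m}+\text{negligible}.$$
Since $(1-\frac1{2m})^m\ge\frac12$, w.o.p. $\mu\{|g|\ge\sigma_1\}\ge1/(2m)$. ∎

## D The Hidden Layers Near a Test Point

Call $r$ *admissible* if $w^{-q/(q+1)}\le r\sqrt d\le1$. In this appendix and the next, $r$ is admissible, and all constants are uniform in $r$. The quantities in (3) satisfy
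$$\kappa=\min\{d,\varepsilon w\}\ge d^c,\qquad r\le\varepsilon\le\kappa^{-1/2}.$$
Let $U=\{z\in\mathbb S:\|z-x\|\le r\}$ and $\theta_\ell=\varepsilon^{2^{1-\ell}}$, so that $\theta_1=\varepsilon$ and $\theta_L=\theta$. Then
$$\theta_\ell\le d^{-c}\quad(\ell\ge1),\qquad w\theta_\ell\ge d^c\kappa\quad(\ell\ge2).\tag{6}$$

**Lemma 14.** *The following hold w.o.p., for all $1\le\ell\le L$.*

*(a) $\log|\phi_1(U)|\lesssim\kappa$, and $\|\phi_\ell(z)-\phi_\ell(x)\|^2\lesssim\theta_\ell$ for all $z\in U$.*

*(b) There is a set $T\subset U$, depending only on $x$ and $W_1$, with $c\kappa\le\log|T|\le\kappa$ and $\|\phi_\ell(z)-\phi_\ell(z')\|^2\ge c\theta_\ell$ for all distinct $z,z'\in T$.*

*Proof.* The squared distance between two feature vectors is $4/w$ times the number of neurons on which they differ. Let $u_j$ be the rows of $W_1$.

*First layer, part (a).* Put $m=\lceil\varepsilon w\log d\rceil$. W.o.p. at most $m$ indices have $|\langle u_j,x\rangle|\le m/(2w)$. By (T2) and a union bound, every submatrix of $m$ rows has norm at most $C\sqrt{d+m\log w}$.

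If some $z\in U$ flips more than $2m$ neurons, then $m$ of them satisfy $|\langle u_j,z-x\rangle|\ge m/(2w)$. This would give
$$\tfrac12\varepsilon\sqrt m\log d\le\frac{m^{3/2}}{2w}\le Cr\sqrt{d+m\log w}\le C'\varepsilon\sqrt{m\log w},$$
which is false for large $d$. So at most $2m$ neurons flip, and $|\phi_1(U)|\le(w+1)^{2m}$. Sauer's lemma also gives $|\phi_1(U)|\le(w+1)^d$.

*First layer, part (b), when $\kappa=d$.* Here $r=\varepsilon$ and $wr\ge d$. Take $\lfloor e^{cd}\rfloor$ unit vectors $p\perp x$ at mutual distance at least $1$. Let $T$ consist of the normalized points $x+rp$. A neuron separates a given pair with probability at least $r/(2\pi)$. For small $c$, Chernoff's bound and a union bound prove the claim.

*First layer, part (b), when $\kappa=\varepsilon w<d$.* W.o.p. there are $m=\lceil\kappa/9\rceil$ indices with $|\langle u_j,x\rangle|<\varepsilon/2$. Select them using $W_1x$ only. The restrictions of these rows to $x^\perp$ form a standard Gaussian matrix $A$, whose smallest singular value is w.o.p. at least $\sqrt d/2$.

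For each $t\in\{\pm1\}^m$, there is therefore $p_t\perp x$ with
$$Ap_t=\varepsilon t,\qquad\|p_t\|\le2\varepsilon\sqrt{m/d}\le r .$$
The normalization of $x+p_t$ lies in $U$ and has pattern $t$ on the selected neurons. Let $t$ range over a code of size at least $e^{m/8}$ and distance at least $m/4$, which exists by the Gilbert–Varshamov bound.

*Later layers.* If two unit vectors are at distance $\delta$, the number of neurons of the next layer that separate them is binomial, with success probability between $\delta/\pi$ and $\delta/2$. We have $\theta_\ell=\sqrt{\theta_{\ell-1}}$, and $\phi_\ell$ is a function of $\phi_1$. Both claims follow by induction from Chernoff's bound, since (6) allows a union bound over all pairs of first-layer patterns. ∎

For a function $H$ on $U$, write $\Delta H(z)=H(z)-H(x)$.

**Lemma 15.** *W.o.p., $\;\sup_{z\in U}\|\Delta\mathbf k_L(z)-\Delta\bar{\mathbf k}(z)\|\lesssim\sqrt{(n+\kappa)\theta/w}$.*

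*Proof.* Fix $1\le\ell\le L$. Let $B=\sqrt w\,\Phi_\ell$, with columns $b_j\in\{\pm1\}^n$. Given the inputs and the earlier layers, these columns are independent. By (T4) and Lemma 10(c), they are subgaussian with variance proxy $\beta\lesssim1+n/d$.

Let $V(z)=\sqrt w\,\Delta\phi_\ell(z)\in\{0,\pm2\}^w$. By Lemma 14(a), w.o.p. every $V(z)$ has at most $m$ nonzero entries, for a deterministic integer $m$ with $\kappa\le m\lesssim w\theta$.

*Step 1: sparse vectors.* We use the decoupling argument for independent columns (Vershynin, 2012). Let $A$ be the maximum of $\|Bt\|$ over $m$-sparse unit vectors $t$. If $I$ is a uniformly random set of indices, then
$$\|Bt\|^2=n+4\,\mathbb E_I\langle Bt_I,Bt_{I^c}\rangle .$$
For fixed unit vectors $t,t'$ with disjoint supports, conditioning on $Bt'$ gives
$$\mathbb P\big(\langle Bt,Bt'\rangle>\sqrt{2\beta u}\,\|Bt'\|\big)\le e^{-u}.$$
Take $u=Cm\log w$, and a union bound over supports and $1/4$-nets. W.o.p. $A^2\le n+C\sqrt{\beta u}\,A$, so $A\lesssim\sqrt n+\sqrt{\beta m}$.

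*Step 2: the error of one layer.* Given the inputs and weights, the map $\omega\mapsto\|\sum_j\omega_jV_j(z)b_j\|$ is convex and $2A$-Lipschitz. Its mean is at most $2\sqrt{nm}$. By (T5) and a union bound over $\phi_1(U)$, w.o.p.
$$\Xi':=\sup_{z\in U}\Big\|\sum_j\omega_jV_j(z)b_j\Big\|\lesssim\sqrt{nm}+A\sqrt\kappa\lesssim\sqrt{(n+\kappa)w\theta}.\tag{7}$$
Here we used $\kappa\le m$ and $\beta\kappa\lesssim n+\kappa$.

Let $\zeta_\ell=\mathbf k_\ell-F(\mathbf k_{\ell-1})$ and $\Xi=w\sup_U\|\Delta\zeta_\ell\|$. Given the inputs and the earlier layers, $w\Delta\zeta_\ell(z)$ is the centered sum of the independent vectors $V_j(z)b_j$. Symmetrization gives $\mathbb E(\Xi-t)_+\le\mathbb E(2\Xi'-t)_+$ for every $t$.

Take $t$ to be twice the bound in (7). The right side is then negligible, since always $\Xi'\le2w\sqrt n$. Hence $\Xi\le2t$ w.o.p., that is,
$$\sup_U\|\Delta\zeta_\ell\|\lesssim\sqrt{(n+\kappa)\theta/w}.$$

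*Step 3: propagation.* Let $\delta_\ell(z)=\mathbf k_\ell(z)-F_\ell(Xz)$, so that $\delta_0=0$ and
$$\delta_\ell(z)=\zeta_\ell(z)+F\big(F_{\ell-1}(Xz)+\delta_{\ell-1}(z)\big)-F\big(F_{\ell-1}(Xz)\big).$$
By Lemmas 10(a) and 14(a), all entries involved are $o(1)$ on $U$. The bounds on $F'$ and $F''$ give, entrywise,
$$|\Delta\delta_\ell|\le|\Delta\zeta_\ell|+|\Delta\delta_{\ell-1}|+r\,|\delta_{\ell-1}(x)| .$$
The last term has norm $\lesssim r\sqrt{n/w}\le\sqrt{n\theta/w}$. Summing over $\ell$ bounds $\|\Delta\delta_L\|$ as required. Finally, on $U$ the entries of $F_L(Xz)-\bar{\mathbf k}(z)$ are at most $w^{-4}$ in modulus. ∎

## E The Oscillation of the Score

**Proposition 16.** *W.o.p.,*
$$\sup_U|\Delta g|\lesssim s\,r\sqrt d+\sigma\sqrt{\kappa\theta}.$$
*Moreover, w.o.p. at least three quarters of the points $z\in T$ satisfy $|g(z)|\lesssim s+\sigma\sqrt{\kappa\theta/n}$.*

*Proof.* By (4),
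$$\Delta g=\Delta\tilde g+\big\langle y,K^{-1}(\Delta\mathbf k_L-\Delta\bar{\mathbf k})\big\rangle+\tau\langle a_0,\Pi\Delta\phi_L\rangle.\tag{8}$$

The polynomial $\tilde g$ is independent of $x$. Lemma 11(a,b), with $x$ integrated out, gives $\|\tilde g\|_{L^2}\lesssim s$. On the sphere, write $\tilde g=\sum_{k\le D}p_k$ with $p_k$ harmonic and homogeneous of degree $k$. For such polynomials,
$$\int\|\nabla p_k\|^2d\mu=k(2k+d-2)\int p_k^2\,d\mu .$$
Their partial derivatives are again harmonic and homogeneous. Iterating the identity and applying (T3) gives $\|\nabla^jp_k(x)\|_F\lesssim d^{j/2}s$ w.o.p. Since $r\sqrt d\le1$, Taylor's formula yields $\sup_U|\Delta\tilde g|\lesssim sr\sqrt d$.

For the other two terms of (8), condition on $x$, the inputs and the hidden weights. Since $g$ is a function of $\phi_1$, it suffices to consider one representative of each pattern in $\phi_1(U)$. The second term can be bounded by Hoeffding's inequality with a union bound, or by Cauchy–Schwarz. By Lemma 15, it is
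$$\lesssim\sqrt{\min\{\kappa,n\}}\,\sqrt{(n+\kappa)\theta/w}\le\sqrt{2n\kappa\theta/w}.$$
The third term is $\lesssim\tau\sqrt{\kappa\theta}$, by Lemma 14(a) and a Gaussian union bound. This proves the first claim.

For a single $z\in T$ no union bound is needed. With overwhelming conditional probability, the last two terms of (8) are
$$\lesssim\sqrt{(n+\kappa)\theta/w}+\tau\lesssim\sigma+\sigma\sqrt{\kappa\theta/n}.$$
Apply Markov's inequality to the fraction of exceptional $z$, and use $|g(x)|+\sup_U|\Delta\tilde g|\lesssim s$. ∎

**Proposition 17.** *W.o.p., both $\max_Ug$ and $\max_U(-g)$ are at least*
$$\sigma\sqrt{\kappa\theta}\,\log^{-C}d-s\log^Cd .$$

*Proof.* *Step 1: a direction unused by training.* Let $e$ be the normalized component of $\psi(x)$ orthogonal to the training features $\psi(x_i)$. By Lemmas 10(b) and 14(a), $\langle e,\psi(z)\rangle\ge c$ for $z\in T$. So $\psi(z)$ is a positive multiple of $e+\chi_z$, with $\chi_z\perp e$ and $\|\chi_z\|\le C$.

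Radial projection from outside the unit ball is $1$-Lipschitz. By Lemma 14(b), for distinct $z,z'\in T$,
$$\|\chi_z-\chi_{z'}\|\ge\|\psi(z)-\psi(z')\|\ge c\theta .$$
Put $\xi=W_Le$ and $t_z=W_L\chi_z$. Then
$$g(z)=w^{-1/2}\sum_ja_j\operatorname{sgn}(\xi_j+t_{z,j}),$$
where $\xi$ is standard Gaussian and independent of $a$, $T$ and $(t_z)_{z\in T}$.

*Step 2: separated thresholds.* Let $b=C'\sqrt{\log\lambda}$. Call $j$ *good* for the pair $z\ne z'$ if
$$|t_{z,j}|\le b,\qquad|t_{z',j}|\le b,\qquad|t_{z,j}-t_{z',j}|\ge c'\theta/\lambda .$$
Given the inputs and the earlier layers, these events are independent over $j$. For suitable $C'$ and $c'$, each fails with probability at most $1/(2\lambda)$. By Chernoff's bound and (6), w.o.p. every pair has at most $w/\lambda$ indices that are not good. By Lemma 12, every pair then has at least $w/\lambda$ indices that are both good and heavy.

*Step 3: reduction to random signs.* Let $\xi'$ be an independent copy of $\xi$, and let $g'$ be the score obtained by replacing $\xi$ with $\xi'$. Define
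$$m_z=\frac{g(z)+g'(z)}2,\qquad c_{z,j}=\frac{a_j}{2\sqrt w}\big(\operatorname{sgn}(\xi_j+t_{z,j})-\operatorname{sgn}(\xi'_j+t_{z,j})\big).$$
Swapping $\xi_j$ and $\xi_j'$ whenever $\omega_j=-1$ shows that $(m_z+\langle\omega,c_z\rangle)_{z\in T}$ has the same law as $(g(z))_{z\in T}$.

Let $j$ be good and heavy for the pair $z,z'$. With probability $\gtrsim\theta$, the number $-\xi_j$ lies strictly between $t_{z,j}$ and $t_{z',j}$, and $\xi_j'>b$. In that case,
$$|c_{z,j}-c_{z',j}|=\frac{|a_j|}{\sqrt w}\gtrsim\frac\sigma{\sqrt w}.$$
These events are conditionally independent over $j$. By Chernoff's bound and (6), w.o.p. $\|c_z-c_{z'}\|^2\gtrsim\sigma^2\theta$ for all pairs. Lemma 12 also gives $\|c_z\|_\infty\lesssim\sigma/\sqrt w$, and hence $\|c_z\|\lesssim\sigma$.

*Step 4: minoration.* Proposition 16 applies to both $g$ and $g'$. So w.o.p. there is a set $T'\subset T$, independent of $\omega$, with $|T'|\ge|T|/2$ and
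$$|m_z|\lesssim s+\sigma\sqrt{\kappa\theta/n}\qquad(z\in T').$$
By (T6) and $w\theta\ge\kappa$,
$$\mathbb E_\omega\max_{z\in T'}\langle\omega,c_z\rangle\gtrsim\min\{\sigma\sqrt{\kappa\theta},\ \sigma\theta\sqrt w\}=\sigma\sqrt{\kappa\theta}.$$
By (T5), the deviation of this maximum from its mean is w.o.p. $\lesssim\sigma\le s$. The same holds with $-\omega$ in place of $\omega$. Since $n\ge d^\eta$, the term $\sigma\sqrt{\kappa\theta/n}$ is absorbed, and the claim follows. ∎

## F Proof of the Law of Stability (Theorem 4) and Its Corollaries

*Proof of Theorem 4.* Lemma 12 and Proposition 13 give the claims on $\|a\|$ and $S^*(g)$. Put $\Lambda=s^2/\sigma^2\ge1$. By (3),
$$\kappa\theta=\min\Big\{d\,r^{1/q},\ w^{\frac{2q-1}{3q}}(r\sqrt d)^{\frac{2q+2}{3q}}\Big\}.$$
This equals $\Lambda$ exactly at $r=\rho(\Lambda)$. Multiplying $r$ by $t\ge1$ multiplies it by at least $t^{1/q}$.

Moreover, $\rho(\Lambda)\sqrt d\ge w^{-(2q-1)/(2q+2)}$. So both $\rho(\Lambda)$ and $d^{-1/2}$ exceed the smallest admissible radius by a power of $d$. Let $A$ be a large constant.

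*Upper bound.* Almost surely, no preactivation in layers $2,\dots,L$ vanishes on any sign vector. Hence $g$ is odd almost everywhere. By Proposition 13, both classes of $f$ have measure $\gtrsim1$. Concentration of the distance to each class gives $S(f)\lesssim d^{-1/2}$.

Now take $r=\rho(\Lambda)\log^Ad$. If $r>d^{-1/2}$, the preceding bound suffices. Otherwise $r$ is admissible, and $\sigma\sqrt{\kappa\theta}\ge s\log^{A/(2q)}d$. For large $A$, Proposition 17 shows that w.o.p. $g$ takes both signs on $U$, so $h_f(x)\le r$. Since $h_f\le2$, integrating out $x$ gives $S(f)\le2r$ w.o.p.

*Lower bound.* Take $r=\min\{d^{-1/2},\rho(\Lambda)\}\log^{-A}d$, which is admissible. By Proposition 16, w.o.p.
$$\sup_U|\Delta g|\le s\log^{C-A/(2q)}d$$
for all $x$ outside a set of negligible measure. By Proposition 13, $|g(x)|\ge s\log^{-C}d$ on a set of measure $\gtrsim1$. For large $A$, we therefore have $h_f\ge r$ on a set of measure $\gtrsim1$. Hence $S(f)\gtrsim r$. ∎

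*Proof of Corollary 6.* Theorem 4 gives $wS^*(g)^2/\|a\|^2\approx\Lambda$, and $\rho$ is a maximum of two fixed powers of its argument. ∎

*Proof of Corollary 7.* For $\tau=0$ we have $\Lambda=1+w/w_0$. If $w\le w_0\le d^{q+1}$, then $1\le\Lambda\le2$ and the second term of $\rho(1)$ is the larger one. If $w\ge w_0$, we may replace $\Lambda$ by $w/w_0$. The two terms of $\rho$ then cross at $w_1$, and the first reaches $d^{-1/2}$ at $w_2$. Finally, $w_0\le w_1\le w_2$ because $d\le w_0\le d^{q+1}$. ∎

*Proof of Corollary 9.* Since $v\le n/d$, we have $\Lambda/w\le2/m$, where $m=\min\{d,w\}$. Suppose that the second term of $\rho(\Lambda)$ is the larger one. At $r=\rho(\Lambda)$ we then have $\kappa=\varepsilon w\le m$ and $\varepsilon=(\Lambda/w)^{q/(q+1)}\le(2/m)^{2/3}$. So $r\sqrt d=\varepsilon\sqrt\kappa\le2m^{-1/6}$, which is polynomially small.

Saturation is therefore equivalent to $(\Lambda/d)^q\gtrsim d^{-1/2}$, that is, to $\tau^2+n/w\lesssim v\,d^{-1+2^{-L}}$. For $\tau=1$ we have $1\le\Lambda\le2$, and (2) gives the last claim. ∎
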